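# Faster convergence to stationarity for regularized CCA and SVD over sphere constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** Beck and Sharon studied an $\eta$-smoothed, $\ell_1$-regularized quadratic problem on a product of two spheres. They proved that their AMQ method brings the Riemannian gradient below $\varepsilon$ in $O(\eta^{-1}\varepsilon^{-2})$ iterations. We add a correction step built from convex subproblems and eigendecompositions. With no new assumptions, the total number of subproblems falls to $O(\min\{\varepsilon^{-2},\eta^{-4/9}\varepsilon^{-4/3}\})$. For $\eta=\varepsilon$ this is $O(\varepsilon^{-16/9})$, below both the proximal gradient bound and the bound given by third-order smoothness. We also show that the uncorrected method can need $\varepsilon^{-2+o(1)}$ iterations, and we give an $O(\varepsilon^{-1})$ bound for a complementarity criterion of the nonsmooth problem.

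**Keywords:** sparse CCA; sparse SVD; alternating minimization; sphere constraints; forward–backward envelope; iteration complexity

**Mathematics Subject Classification:** 90C26, 90C30, 90C60

## 1. Introduction

The subject of this paper is the problem

$$\min_{x=(x_1,x_2)\in\mathcal M}\ x^TSx+\tau_1\|H_1x_1\|_1+\tau_2\|H_2x_2\|_1,\tag{1.1}$$

where $\mathcal M=\{x\in\mathbb R^{d_1}\times\mathbb R^{d_2}:\|x_1\|=\|x_2\|=1\}$, $S$ is symmetric, $H_j\in\mathbb R^{h_j\times d_j}$ and $\tau_j\ge0$. Beck and Sharon [1] proposed (1.1) as a common model for sparse canonical correlation analysis (CCA) and for sparse and sparse-smooth singular value decompositions (SVD). With $\eta>0$, $\phi(t)=\sqrt{t^2+\eta^2}$ and $w_{ji}^T$ the rows of $H_j$, they minimize over $\mathcal M$ the smoothed objective

$$F(x)=x^TSx+\psi_1(x_1)+\psi_2(x_2),\qquad \psi_j(a)=\tau_j\sum_{i=1}^{h_j}\phi(w_{ji}^Ta).\tag{1.2}$$

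### 1.1. Known rates

#### 1.1.1. Alternating minimization and proximal methods

Put $z_{ji}(x)=\phi(w_{ji}^Tx_j)$. One step of the AMQ method of [1] moves from $x$ to a global solution of

$$\min_{y\in\mathcal M}\ F(y)+\sum_{j,i}\tau_j\frac{(z_{ji}(y)-z_{ji}(x))^2}{2z_{ji}(x)}.\tag{1.3}$$

This is a quadratically constrained quadratic program (QCQP) with a tight semidefinite relaxation. The main result of [1], Theorem 3.1 there, reads

$$\min_{0\le k\le N}\|\nabla_{\mathcal M}F(x^{(k)})\|\le\sqrt{\frac{4\tilde L\Delta}{N+1}},\tag{1.4}$$

where $\Delta=F(x^{(0)})-\min_{\mathcal M}F$ and

$$\tilde L=2\lambda_{\max}(S)-2\min\{\lambda_{\min}(S),0\}+\eta^{-1}\max_j\tau_j\|H_j\|^2.$$

For $\eta=\varepsilon$ this gives $O(\varepsilon^{-3})$ iterations, the order also obtained by Beck and Rosset [2] with dynamic smoothing.

Chen et al. [3] avoid smoothing and need $O(\varepsilon^{-2})$ convex proximal subproblems. Si et al. [4] reach the same order with a single-loop method, under a compatibility condition between the manifold and the regularizer.

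#### 1.1.2. Higher-order methods

Zhang and Zhang [5] prove an $O(\varepsilon^{-3/2})$ bound for cubic regularization on manifolds. Birgin et al. [6] need $O(\varepsilon^{-(p+1)/p})$ evaluations of $p$th derivatives, but this count omits the work spent on nonconvex polynomial subproblems. For unconstrained problems, Hinder [7] attained the third-order exponent $4/3$ with polynomial work per step. He and Zhang [8] recently attained it, up to logarithms, with a dimension-free number of Hessian evaluations.

The third and fourth derivatives of $F$ can be of order $\eta^{-2}$ and $\eta^{-3}$. They enter the second- and third-order bounds through a square root and a cube root, respectively, so both bounds retain the factor $\eta^{-1}$. For fixed $S,H_j,\tau_j$, the resulting orders are as follows.

| Approach | Order | At $\eta=\varepsilon$ |
|---|---|---|
| AMQ [1] | $\eta^{-1}\varepsilon^{-2}$ | $\varepsilon^{-3}$ |
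| Cubic regularization [5] | $\eta^{-1}\varepsilon^{-3/2}$ | $\varepsilon^{-5/2}$ |
| Third-order rate [6–8], ignoring the constraints | $\eta^{-1}\varepsilon^{-4/3}$ | $\varepsilon^{-7/3}$ |
| Proximal methods [3, 4], in their own criteria | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| Theorem 3.1 below | $\min\{\varepsilon^{-2},\eta^{-4/9}\varepsilon^{-4/3}\}$ | $\varepsilon^{-16/9}$ |

Our main contribution is the last row. It concerns the same function and stationarity measure as (1.4), and it counts all inner subproblems. The exponents $2$ and $4/3$ of $\varepsilon$ come from the earlier work. The new element is the factor $\eta^{-4/9}$. It follows from the fact that the forward–backward envelope of $F$ has a fourth derivative of order only $\eta^{-4/3}$, whatever the rank and conditioning of $H_1$ and $H_2$.

Section 2 proves this estimate. Section 3 presents the corrected method and its rate, followed by a complementary bound for (1.1). Section 4 shows that the exponent in (1.4) cannot be improved without changing the method.

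### 1.2. Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced norms of matrices and multilinear forms, and $\|v\|_K^2=v^TKv$. The Riemannian gradient and Hessian are $\nabla_{\mathcal M}$ and $\nabla^2_{\mathcal M}$, and $\Pi_x$ is the orthogonal projection onto the tangent space at $x$. The $k$th differential is $D^k$. As in [1], subproblems are assumed to be solved exactly.

## 2. The envelope model

Adding a multiple of $I$ to $S$ changes $F$ by a constant on $\mathcal M$, so we may assume $\lambda_{\max}(S)=-\lambda_{\min}(S)$. Define

$$G=\max_j\tau_j\min\Big\{\sqrt{h_j}\,\|H_j\|,\frac{\|H_j\|^2}{\eta}\Big\},\qquad \ell=16\|S\|+4G.$$

Since $|\phi'(t)|\le\min\{1,|t|/\eta\}$, we have $\|\nabla\psi_j\|\le G$ on the unit ball. The constant $\ell$ stays bounded as $\eta\to0$, and $\ell\le4\tilde L$. We assume $\ell>0$, since otherwise $F$ is constant.

Let $\rho_j=\max_i\|w_{ji}\|$, and set

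$$\kappa=\max\{1,\kappa_1,\kappa_2\},\qquad \kappa_j=\min\Big\{\frac{\rho_j}{\eta},\Big(\frac{\ell\rho_j}{\tau_j\eta^2}\Big)^{1/3}\Big\},\tag{2.1}$$

with $\kappa_j=0$ if $\tau_j=0$. Thus $\kappa=O(\eta^{-2/3})$ as $\eta\to0$.

The matrix $A=\ell I-2S$ satisfies $\frac78\ell I\preceq A\preceq\frac98\ell I$. On $\mathcal U=\{u:\operatorname{dist}(u,\mathcal M)<\frac14\}$, consider

$$E(u)=\min_{x\in\mathcal M}\Big\{F(x)+\tfrac12\|x-u\|_A^2\Big\}.\tag{2.2}$$

This is the forward–backward envelope of the problem; see Themelis et al. [9]. Clearly $E\le F$ on $\mathcal M$. The first lemma shows how to compute $E$ and how to transfer stationarity from $E$ to $F$.

**Lemma 2.1.** *Let $u\in\mathcal U$ and $(p_1,p_2)=Au$.*

*(a) Problem (2.2) has a unique solution $P(u)$. Its $j$th block $a$ is the unique solution of the convex problem*

$$\min_{\|a\|\le1}\ \psi_j(a)-p_j^Ta.\tag{2.3}$$

*Moreover, $\|p_j\|\le\frac32\ell$, and for some $\lambda>\ell/2$,*

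$$\nabla\psi_j(a)+\lambda a=p_j,\qquad\|a\|=1.\tag{2.4}$$

*(b) $E$ is $C^\infty$ on $\mathcal U$, with $\nabla E(u)=A(u-P(u))$ and $\nabla^2E(u)=A-AWA\preceq A$. Here $W$ is block diagonal with blocks*

$$K^{-1}-\frac{K^{-1}aa^TK^{-1}}{a^TK^{-1}a},\qquad K=\nabla^2\psi_j(a)+\lambda I.$$

*(c) The point $x=P(u)$ satisfies*

$$\|\nabla_{\mathcal M}F(x)\|^2\le\|\nabla E(u)\|^2\le\tfrac94\ell\,(E(u)-F(x)),$$

$$\nabla^2_{\mathcal M}F(x)\succeq\big(\lambda_{\min}(\nabla^2E(u))-\|\nabla E(u)\|\big)I.$$

*Proof.* (a) On $\mathcal M$, the objective of (2.2) equals

$$\ell+\tfrac12u^TAu+\sum_j\big(\psi_j(x_j)-p_j^Tx_j\big).\tag{2.5}$$

From $\frac34<\|u_j\|<\frac54$ and $\|2Su\|\le4\|S\|=\ell/4-G$ we get $G+\ell/2<\|p_j\|\le\frac32\ell$. A solution of (2.3) satisfies the first equation in (2.4) with a multiplier $\lambda\ge0$, and

$$\lambda\ge\lambda\|a\|\ge\|p_j\|-G>\ell/2.$$

Hence the constraint is active, and strong convexity of the Lagrangian gives uniqueness.

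(b) Since $K\succ0$, the Jacobian of (2.4) in $(a,\lambda)$ is nonsingular. By the implicit function theorem, (2.4) has a smooth local solution with $\lambda>0$, and by convexity this solution solves (2.3). Differentiating (2.4) shows that the derivative of $a$ in $p_j$ is the stated block, which is positive semidefinite. The optimal value of (2.3) has gradient $-a$ in $p_j$, so the formulas follow from (2.5).

(c) We have $\|A(u-x)\|^2\le\frac98\ell\|u-x\|_A^2=\frac94\ell(E(u)-F(x))$. Let $c(t)$ be a unit-speed geodesic of $\mathcal M$ with $c(0)=x$. By (2.2), the function $F(c(t))-E(u+c(t)-x)$ is at least $-\frac12\|x-u\|_A^2$, with equality at $t=0$. Its first derivative at $0$ therefore vanishes, which gives $\nabla_{\mathcal M}F(x)=\Pi_x\nabla E(u)$. Its second derivative at $0$ is nonnegative, which gives the Hessian bound because $\|c''(0)\|\le1$. □

By an *evaluation* we mean one computation of $P(u)$. It consists of the two second-order cone programs (2.3), and it also yields $E(u)$, $\nabla E(u)$ and $\nabla^2E(u)$.

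The next lemma is the source of the improved rate. As in self-concordant analysis [10], we compare higher derivatives of $\phi$ with $\phi''$. The additional observation is (2.8), which combines a Euclidean bound and a curvature bound on the motion of $P(u)$.

**Lemma 2.2.** *For every $u\in\mathcal U$, $\ \|D^4E(u)\|\le M:=1000\,\ell\kappa^2$.*

*Proof.* Dividing $S,\tau_1,\tau_2$ by $\ell$ leaves $\kappa$ unchanged, so assume $\ell=1$. Fix a block and drop its index. For a unit vector $e$, let $V(t)$, $a(t)$ and $\lambda(t)$ be the value, solution and multiplier of (2.3) with $p$ replaced by $p+te$. Differentiating (2.4) twice gives

$$Ka'+\lambda'a=e,\qquad a^Ta'=0,\tag{2.6}$$

$$Ka''+\lambda''a=-q,\qquad a^Ta''=-\|a'\|^2,\tag{2.7}$$

where $q=D^3\psi(a)[a',a',\cdot]+2\lambda'a'$. All estimates below are taken at $t=0$.

Put $\omega=(a')^T\nabla^2\psi(a)a'$. By (2.6), $\omega+\lambda\|a'\|^2=e^Ta'\le\|a'\|$. Since $\lambda\ge\frac12$, this yields $\|a'\|\le2$ and $\omega\le\frac12$. The inequality $s^2\phi''(s)\le s\phi'(s)$ gives

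$$a^T\nabla^2\psi(a)a\le a^T\nabla\psi(a)\le\tfrac14,\qquad\|a\|_K^2\le a^Tp\le\tfrac32.$$

By Cauchy–Schwarz, $|\lambda'|=|a^Te-a^T\nabla^2\psi(a)a'|\le\frac32$.

Suppose $\tau>0$, and write $t_i=w_i^Ta$, $z_i=\phi(t_i)$, $s_i=w_i^Ta'$. At $t_i$,

$$\phi''=\frac{\eta^2}{z_i^3},\qquad|\phi'''|=\frac{3\eta^2|t_i|}{z_i^5}\le\frac{3\phi''}{z_i},\qquad|\phi''''|=\frac{3\eta^2|4t_i^2-\eta^2|}{z_i^7}\le\frac{12\phi''}{z_i^2}.$$

We have both $|s_i|\le2\rho$ and $\tau\eta^2s_i^2/z_i^3\le\omega\le\frac12$. Multiplying these inequalities gives

$$\Big(\frac{|s_i|}{z_i}\Big)^3\le\frac{\rho}{\tau\eta^2}.\tag{2.8}$$

Also $|s_i|/z_i\le2\rho/\eta$, so $|s_i|/z_i\le2\kappa$ for every $i$. Summing over $i$ and using Cauchy–Schwarz, we obtain for every $v$

$$|D^4\psi(a)[a']^4|\le48\kappa^2\omega\le24\kappa^2,\qquad|D^3\psi(a)[a',a',v]|\le6\kappa\sqrt\omega\,\|v\|_K.$$

These two bounds are trivial when $\tau=0$. Since $\|v\|\le\sqrt2\|v\|_K$, it follows that

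$$|q^Tv|\le(3\sqrt2\,\kappa+6\sqrt2)\|v\|_K\le13\kappa\|v\|_K.\tag{2.9}$$

Now $V'=-e^Ta$, so (2.6) and (2.7) give

$$V'''=-e^Ta''=D^3\psi(a)[a']^3+3\lambda'\|a'\|^2.$$

Multiplying (2.7) by $a''$ gives $\lambda''\|a'\|^2=\|a''\|_K^2+q^Ta''$. One more differentiation therefore yields

$$V''''=D^4\psi(a)[a']^4+3\Theta(a''),\qquad\Theta(v):=\|v\|_K^2+2q^Tv.$$

By (2.9), $\Theta\ge-169\kappa^2$ everywhere. By (2.7), $a''$ minimizes $\Theta$ subject to $a^Tv=-\|a'\|^2$. The vector $v=-\|a'\|^2a$ is feasible and has $\|v\|_K\le5$, so $\Theta(a'')\le25+130\kappa\le169\kappa^2$. Thus $|V''''|\le531\kappa^2$.

Finally, (2.5) shows that for every unit vector $v$,

$$|D^4E(u)[v]^4|\le531\kappa^2\sum_j\|(Av)_j\|^4\le531\big(\tfrac98\big)^4\kappa^2\le1000\kappa^2.$$

The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal [11], which completes the proof. □

## 3. The corrected alternating minimization scheme

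### 3.1. The corrected AMQ method

After each AMQ step, we try Newton's method on a regularization of $E$. Either it converges, or its failure reveals a point with a much smaller value. This principle is due to Carmon et al. [12], and its use for the exponent $4/3$ goes back to [7]; see also [8]. We need a version that stays inside $\mathcal U$ and has explicit constants, so we state and prove one in full.

For a *level* $m\in\{0,1,\dots\}$, set

$$r=\frac{2^{-m}}{10\kappa},\qquad\sigma=Mr^2=10\ell\,4^{-m},\qquad\delta_m=Mr^4=\frac{\ell\,16^{-m}}{10\kappa^2},\qquad\gamma=\frac1{200}.$$

Below, "best" means having the smallest value of $E$.

**Algorithm 3.1** (correction of $y\in\mathcal M$ at level $m$).

1. If $\nabla^2E(y)$ has a unit eigenvector $w$ with eigenvalue below $-\sigma$, return the best of $y\pm rw$.

2. Set $B=\nabla^2E(y)+2\sigma I$, $T=\sqrt{\delta_m}\,B^{-1/2}$ and
$$f(v)=\big(E(y+Tv)-E(y)+\sigma\|Tv\|^2\big)/\delta_m.$$
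If $\|\nabla f(0)\|>\gamma$, put $e=\nabla f(0)/\|\nabla f(0)\|$ and return the best $y+Tv$ with $v\in\{\pm\gamma e/2,\pm\gamma e\}$.

3. Set $v_0=0$. For $j=0,\dots,m$:
   - Compute $s_j=-\nabla^2f(v_j)^{-1}\nabla f(v_j)$ and $v_{j+1}=v_j+s_j$.
   - If $\nabla^2f(v_{j+1})-\nabla^2f(v_j)$ has a unit eigenvector $w$ whose eigenvalue exceeds $2^{-j-3}$ in absolute value, put $e=s_j/\|s_j\|$ and return the best $y+Tv$ with $v\in\{\pm e,\pm(e+w),\pm(e-w)\}$.

4. Return $y+Tv_{m+1}$.

**Algorithm 3.2** (corrected AMQ method).

Choose $x^{(0)}\in\mathcal M$ and set $m=0$. For $k=0,1,\dots$:

- Obtain $y^{(k)}$ from $x^{(k)}$ by the AMQ step (1.3).
- Obtain $u^{(k)}$ from $y^{(k)}$ by Algorithm 3.1 at level $m$. If it returned in Step 4, increase $m$ by one.
- Set $x^{(k+1)}=P(u^{(k)})$.

The method requires neither a target accuracy nor the optimal value.

### 3.2. Convergence

#### 3.2.1. A sufficient decrease property

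**Lemma 3.1.** *Algorithm 3.1 is well defined and evaluates $E$ only in $\mathcal U$. Let $u$ be its output and $n$ the number of evaluations it uses.*

*(a) If it returns in Step 1, 2 or 3, then $E(y)-E(u)\ge\gamma^2n\delta_m/60$.*

*(b) If it returns in Step 4, then $n\le m+2$, $E(u)\le E(y)$, and*

$$\|\nabla E(u)\|\le\ell\,8^{-m}/\kappa,\qquad\nabla^2E(u)\succeq-20\ell\,4^{-m}I.$$

*Proof.* Since $2r\le\frac15$, the closed ball of radius $2r$ around $y$ lies in $\mathcal U$.

*Step 1.* Here $n\le3$. Averaging the Taylor expansions at $y\pm rw$ cancels the odd terms. By Lemma 2.2, the decrease is at least $\frac12\sigma r^2-\frac1{24}Mr^4=\frac{11}{24}\delta_m$.

If Step 1 does not return, then $B\succeq\sigma I$ and $\|T\|\le r$. Hence $f(0)=0$, $\nabla^2f(0)=I$ and $\|D^4f(v)\|\le1$ for $\|v\|\le2$. Also $E(y+Tv)-E(y)\le\delta_mf(v)$. With the odd polynomial $g(v)=\nabla f(0)^Tv+\frac16D^3f(0)[v]^3$, Taylor's theorem gives

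$$\min\{f(v),f(-v)\}\le-|g(v)|+\tfrac23\|v\|^2\qquad(\|v\|\le2).\tag{3.1}$$

*Step 2.* Here $n\le5$, and

$$8g(\gamma e/2)-g(\gamma e)=3\gamma\|\nabla f(0)\|>3\gamma^2.$$

So $|g(v)|\ge\|v\|^2$ for $v=\gamma e/2$ or for $v=\gamma e$. By (3.1), the decrease is at least $\gamma^2\delta_m/12$.

*Step 3.* We claim that whenever index $j$ is reached,

$$\|\nabla^2f(v_j)-I\|\le\tfrac14,\qquad\|\nabla f(v_j)\|\le\gamma4^{-j},\qquad f(v_j)\le0.\tag{3.2}$$

This holds for $j=0$. If it holds up to $j$, then $\|s_j\|\le\frac43\gamma4^{-j}$, and $v_0,\dots,v_{j+1}$ have norm at most $2\gamma$.

Suppose there is no return at index $j$. The first inequality of (3.2) persists because $\sum_{i\ge0}2^{-i-3}=\frac14$. Linear interpolation of the Hessian along the step gives

$$\|\nabla^2f(v_j+ts_j)-\nabla^2f(v_j)\|\le\tfrac18+\tfrac18\|s_j\|^2\le\tfrac3{16}\qquad(0\le t\le1).$$

Therefore

$$\|\nabla f(v_{j+1})\|\le\tfrac3{16}\|s_j\|\le\gamma4^{-j-1},\qquad f(v_{j+1})-f(v_j)\le\big(-\tfrac38+\tfrac3{32}\big)\|s_j\|^2\le0.$$

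This proves (3.2) for $j+1$.

Suppose instead that the algorithm returns at index $j$, so that $n\le j+8\le8\cdot2^j$. The mean value theorem and $\|D^4f\|\le1$ give

$$|D^3f(0)[e,w,w]|\ge\frac{2^{-j-3}}{\|s_j\|}-2\gamma\ge18\cdot2^j.$$

Since $g(e+w)+g(e-w)-2g(e)=D^3f(0)[e,w,w]$, one of these three arguments has $|g|\ge\frac92\,2^j$. By (3.1), the decrease is at least $(\frac92\,2^j-\frac83)\delta_m\ge2^j\delta_m$. This completes (a).

*Step 4.* Here $n\le m+2$, and (3.2) holds at $v=v_{m+1}$. Thus $E(u)\le E(y)$, and $\nabla^2f(v)\succ0$ gives $\nabla^2E(u)\succeq-2\sigma I$. By Lemma 2.1(b), $\|B\|\le\frac98\ell+2\sigma\le16^{m+1}\sigma$. Since $\nabla E(u)=\delta_mT^{-1}\nabla f(v)-2\sigma Tv$, we conclude that

$$\|\nabla E(u)\|\le\sigma r\sqrt{\|B\|/\sigma}\;\gamma4^{-m-1}+4\gamma\sigma r\le\sigma r=\ell\,8^{-m}/\kappa.\qquad\square$$

#### 3.2.2. Convergence of the corrected method

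**Theorem 3.1.** *Let $\{x^{(k)}\}$ be generated by Algorithm 3.2. For every $N\ge1$,*

$$\min_{1\le k\le N}\|\nabla_{\mathcal M}F(x^{(k)})\|\le\frac32\sqrt{\frac{\ell\Delta}{N}}.\tag{3.3}$$

*Moreover, there is an absolute constant $C$ such that, for every $\varepsilon>0$, an iterate $x$ with $\|\nabla_{\mathcal M}F(x)\|\le\varepsilon$ is produced within*

$$C\left(\Delta\min\left\{\frac{\ell}{\varepsilon^2},\ \frac{(\ell\kappa^2)^{1/3}}{\varepsilon^{4/3}}\right\}+\log^2\Big(2+\frac\ell\varepsilon\Big)\right)\tag{3.4}$$

*evaluations and at most as many AMQ steps. If $\varepsilon\le\ell/\kappa$, this iterate can be chosen so that also*

$$\nabla^2_{\mathcal M}F(x)\succeq-21(\ell\kappa^2)^{1/3}\varepsilon^{2/3}I.\tag{3.5}$$

*Proof.* The AMQ step does not increase $F$. Together with Lemmas 3.1 and 2.1(c), this gives

$$F(x^{(k)})\ge F(y^{(k)})\ge E(y^{(k)})\ge E(u^{(k)})\ge F(x^{(k+1)})+\frac4{9\ell}\|\nabla_{\mathcal M}F(x^{(k+1)})\|^2.\tag{3.6}$$

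Summing over $k$ proves (3.3). Each iteration uses one AMQ step and at least one evaluation, and $P(u^{(k)})$ is computed during the correction. It therefore suffices to count the evaluations in Algorithm 3.1.

Suppose first that $\varepsilon>\ell/\kappa$, so that the first term attains the minimum in (3.4). By Lemmas 3.1(b) and 2.1(c), any return in Step 4 yields the required iterate. Until then the level is $0$, and each iteration uses at most eight evaluations. Hence (3.4) follows from (3.3).

Now let $\varepsilon\le\ell/\kappa$, and put $\bar m=\lceil\log_8(\ell/(\kappa\varepsilon))\rceil$. Consider all iterations run at levels $m\le\bar m$. By (3.6) and Lemma 3.1(a), those that return in Steps 1–3 use in total at most

$$\frac{60\Delta}{\gamma^2\delta_{\bar m}}=\frac{600\Delta\kappa^2\,16^{\bar m}}{\gamma^2\ell}\le\frac{9600}{\gamma^2}\,\Delta\,(\ell\kappa^2)^{1/3}\varepsilon^{-4/3}$$

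evaluations. At most one iteration per level returns in Step 4, and these iterations use at most $(\bar m+1)(\bar m+2)$ evaluations together.

Thus a return in Step 4 at level $\bar m$ occurs within the budget (3.4). By Lemmas 3.1(b) and 2.1(c), the resulting iterate satisfies

$$\|\nabla_{\mathcal M}F(x)\|\le\ell\,8^{-\bar m}/\kappa\le\varepsilon,\qquad\nabla^2_{\mathcal M}F(x)\succeq-21\ell\,4^{-\bar m}I.$$

Since $4^{-\bar m}\le(\kappa\varepsilon/\ell)^{2/3}$, (3.5) follows. □

Because $\ell\le4\tilde L$, (3.3) is never worse than (1.4) by more than an absolute factor. For fixed data and $\eta\le1$ we have $(\ell\kappa^2)^{1/3}=O(\eta^{-4/9})$, so (3.4) is the bound announced in Section 1.

### 3.3. A bound for the nonsmooth problem

A more expensive subproblem allows a smaller count for (1.1) itself. Let $H=\operatorname{diag}(\tau_1H_1,\tau_2H_2)$ and $h=h_1+h_2$. We seek $x\in\mathcal M$ and $y\in[-1,1]^h$ with

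$$\|\Pi_x(2Sx+H^Ty)\|\le\varepsilon,\qquad\|Hx\|_1-y^THx\le\varepsilon.\tag{3.7}$$

For $\varepsilon=0$ these are the first-order conditions of (1.1). Since $|t|-t\phi'(t)\le\eta$, taking $\eta$ proportional to $\varepsilon$ in (1.4) yields (3.7) after $O(\varepsilon^{-3})$ QCQPs. The following iteration adapts Ye's interior-point argument for nonconvex quadratic programming [13] and keeps the spheres as exact constraints.

Set $\mu=\varepsilon/(2h)$. Given $x^{(k)}\in\mathcal M$, put $t=Hx^{(k)}$, $z_i=\mu+|t_i|$ and $s_i(x)=((Hx)_i-t_i)/z_i$. Let $x^{(k+1)}$ solve

$$\min_{x\in\mathcal M}\Big\{x^TSx+t^Ts(x)+\mu\|s(x)\|^2:\ \|s(x)\|\le\tfrac14\Big\}.\tag{3.8}$$

If $s=s(x^{(k+1)})$ has $\|s\|<\frac14$, stop and output $x^{(k+1)}$ together with $y_i=(t_i+2\mu s_i)/z_i$.

Problem (3.8) has a fixed number of quadratic constraints, one of which confines $x$ to a ball after adding the redundant condition $\|x\|^2\le2$. Bienstock [14] solves such problems, to any tolerance in feasibility and value, in time polynomial in the input size and the logarithm of the inverse tolerance.

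**Theorem 3.2.** *Let $R$ be the objective value of (1.1) at $x^{(0)}$ minus $\min_{\mathcal M}x^TSx$. The iteration stops after at most $1+288hR/\varepsilon$ QCQPs. Its output satisfies (3.7), with the first residual equal to zero.*

*Proof.* The function $\chi(t)=|t|-\mu\log(1+|t|/\mu)$ satisfies

$$0\le\chi(t)\le|t|,\qquad\chi'(t)=\frac{t}{\mu+|t|},\qquad\chi''(t)=\frac{\mu}{(\mu+|t|)^2}.$$

Write $t_i^+=t_i+z_is_i$. Between $t_i$ and $t_i^+$ we have $\mu+|\cdot|\ge\frac34z_i$, so

$$\chi(t_i^+)\le\chi(t_i)+t_is_i+\tfrac89\mu s_i^2.$$

Since $x^{(k)}$ is feasible for (3.8), the potential $x^TSx+\sum_i\chi((Hx)_i)$ falls by at least $\mu\|s\|^2/9$. This equals $\mu/144$ at every nonterminal iteration, and the total fall is at most $R$. The iteration bound follows.

At termination the last constraint in (3.8) is inactive, so $\Pi_x(2Sx+H^Ty)=0$ at $x=x^{(k+1)}$. Also $|y_i|\le(|t_i|+\mu/2)/z_i<1$. If $t_it_i^+\ge0$, then

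$$|t_i^+|-y_it_i^+\le\frac{5z_i}4\cdot\frac{3\mu}{2z_i}\le2\mu.$$

Otherwise $|t_i^+|+|t_i|\le z_i/4$, so $|t_i^+|\le\mu/4$ and the same bound holds. Summing over $i$ gives (3.7). □

Criterion (3.7) measures complementarity by a gap. The criteria in [3, 4] use distances, and Theorem 3.2 claims no improvement for those.

## 4. Worst-case instances for the uncorrected method

We now show that the rate $N^{-1/2}$ in (1.4) is attained up to logarithmic factors. The construction uses a complex, homogeneous version of Nesterov's Chebyshev–Rosenbrock function, whose long valley was analyzed by Jarre [15].

**Theorem 4.1.** *There is an absolute constant $c$ with the following property. For every $\eta>0$ and $n\ge2$, there are an instance of (1.2) with $d_1=2n+1$, $d_2=2$, $\kappa=1$ and $\tilde L\le n^c$, and a starting point with $\Delta\le1$, such that every sequence generated by (1.3) satisfies*

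$$\|\nabla_{\mathcal M}F(x^{(k)})\|\ge n^{-c}2^{-n}\qquad(0\le k\le4^n).$$

*Proof.* The substitution $(\tau_j,H_j,\eta)\mapsto(\tau_j/s,sH_j,s\eta)$ preserves $F$, (1.3) and all the constants, so take $\eta=1$. Set $\tau_2=0$, and let $S$ act only on the first block. Write this block as $a=(a_0,\xi_1,\dots,\xi_n)\in\mathbb R\times\mathbb C^n=\mathbb R^d$. The quartic form

$$Q(a)=\sum_{j=1}^n(|\xi_j|^2-a_0^2)^2+\sum_{j=1}^{n-1}|a_0\xi_{j+1}-\xi_j^2|^2$$

is invariant under the rotations $R_\theta$ that fix $a_0$ and multiply $\xi_j$ by $\exp(\mathrm i\,2^{j-1}\theta)$.

*Representing the quartic.* For every orthonormal basis $e_1,\dots,e_d$,

$$\tfrac32\|a\|^4=\sum_i(e_i^Ta)^4+2^{-d-1}\sum_{s\in\{\pm1\}^d}\Big(\sum_is_ie_i^Ta\Big)^4.\tag{4.1}$$

Polarizing each monomial writes $-Q$ as a sum of $O(n)$ terms $\pm(w^Ta)^4$ with $0<\|w\|=O(1)$. For a negative term, apply (4.1) with $e_1=w/\|w\|$ and scale all vectors by $\|w\|$. This expresses $\frac32\|w\|^4\|a\|^4-(w^Ta)^4$ as a combination of fourth powers with positive rational coefficients. Finally, add one full copy of (4.1).

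We obtain a finitely supported measure $\mu$ with rational masses, total mass $O(n^2)$ and support in a ball of radius $O(\sqrt n)$, such that

$$\int(w^Ta)^4d\mu=c_0\|a\|^4-Q(a),\qquad\int(w^TDw)^2d\mu\ge\|D\|_F^2\tag{4.2}$$

for some $c_0$ and all symmetric $D$. The inequality holds because the added copy alone contributes $\|D\|_F^2+\frac12(\operatorname{tr}D)^2$. The average $\mu_J$ of the images of $\mu$ under $R_{2\pi l/J}$, $l=1,\dots,J$, has the same properties.

*The instance.* Let $\nu>0$ be a small absolute constant and $\beta=\nu^2/(n+1)^2$. Choose $\alpha=c_1n^{-4}$, with $c_1>0$ depending only on $\nu$, so that $\alpha\|w\|\le1$ on the support and $\alpha^2\int\|w\|^6d\mu\le2\beta$. Since the masses are rational, we can repeat the rows $\alpha w^T$ and choose $\tau_1$ so that

$$\psi_1(a)=8\alpha^{-4}\int\sqrt{1+\alpha^2(w^Ta)^2}\,d\mu_J.$$

Define $S$ by

$$x^TSx=\beta a_0\operatorname{Im}\xi_1-4\alpha^{-2}\int(w^Ta)^2d\mu_J.$$

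Then $\kappa=1$. Both $\|S\|$ and $\tau_1\|H_1\|^2$ are at most $\beta+8\alpha^{-2}\int\|w\|^2d\mu$, so $\tilde L$ is bounded by a polynomial in $n$, uniformly in $J$.

For $s\ge0$ we have $0\le\sqrt{1+s}-1-s/2+s^2/8\le s^3/16$. Hence, on $\mathcal M$,

$$F=\text{const}+Q(a)+\beta a_0\operatorname{Im}\xi_1+\varrho_J(a),\qquad0\le\varrho_J\le\beta,\tag{4.3}$$

where $\varrho_1$ is smooth and $\varrho_J(a)=\frac1J\sum_l\varrho_1(R_{2\pi l/J}a)$. The derivative of $\varrho_J(R_\theta a)$ at $\theta=0$ is a Riemann sum for the mean of the derivative of a periodic function. It therefore tends to zero as $J\to\infty$, uniformly on the sphere. Fix $J$ so that its absolute value is at most $\beta/(4(n+1))$.

*The iterates.* Start from $a_0=\xi_1=\dots=\xi_n=(n+1)^{-1/2}$. By (4.3) and monotonicity, $\Delta\le2\beta$ and $Q(a^{(k)})\le2\beta$ for all $k$.

Let $D_k=a^{(k+1)}(a^{(k+1)})^T-a^{(k)}(a^{(k)})^T$. All the $z_{1i}$ lie in $[1,\sqrt2]$, so (1.3) and (4.2) give

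$$F(x^{(k)})-F(x^{(k+1)})\ge\frac{8}{16\sqrt2}\int(w^TD_kw)^2d\mu_J\ge\tfrac13\|D_k\|_F^2.$$

Consequently, the numbers $\zeta_j=(n+1)a_0\xi_j$ satisfy

$$\sum_k|\zeta_j^{(k+1)}-\zeta_j^{(k)}|^2\le6\nu^2\qquad\text{for each }j.$$

From here on, all $O(\cdot)$ constants are absolute. The bound $Q\le2\beta$ and $\|a\|=1$ imply that $(n+1)a_0^2$ and each $(n+1)|\xi_j|^2$ equal $1+O(\nu)$. Thus every iterate has

$$|\zeta_j|=1+O(\nu),\qquad\zeta_{j+1}=\zeta_j^2+O(\nu).$$

Put $\theta_j^{(0)}=0$, and let $\theta_j^{(k+1)}$ be the argument of $\zeta_j^{(k+1)}$ nearest to $\theta_j^{(k)}$. Then $\sum_k(\theta_j^{(k+1)}-\theta_j^{(k)})^2=O(\nu^2)$, and Cauchy–Schwarz gives $|\theta_n^{(k)}|=O(\nu\sqrt k)$.

The quantity $\theta_{j+1}^{(k)}-2\theta_j^{(k)}$ starts at $0$, changes by $O(\nu)$ per step, and always lies within $O(\nu)$ of $2\pi\mathbb Z$. For small $\nu$ it therefore remains $O(\nu)$. Hence, for $k\le4^n$,

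$$\theta_1^{(k)}=2^{1-n}\theta_n^{(k)}-\sum_{j=1}^{n-1}2^{-j}\big(\theta_{j+1}^{(k)}-2\theta_j^{(k)}\big)=O(\nu),$$

and so $\operatorname{Re}\zeta_1^{(k)}\ge\frac12$ once $\nu$ is small enough.

Differentiate (4.3) along the curve $R_\theta a^{(k)}$ at $\theta=0$. The form $Q$ contributes nothing, so the derivative is at least

$$\frac{\beta\operatorname{Re}\zeta_1^{(k)}}{n+1}-\frac{\beta}{4(n+1)}\ge\frac{\beta}{4(n+1)}.$$

The curve has speed at most $2^{n-1}$, which proves the claim. □

Take $\varepsilon=n^{-c}2^{-n-1}$. On these instances AMQ needs at least $\varepsilon^{-2+o(1)}$ iterations, whereas Algorithm 3.2 needs at most $\varepsilon^{-4/3+o(1)}$ subproblems by Theorem 3.1. The instances have many rows, but neither count depends on their number.

## 5. Discussion

Passing from $F$ to its envelope reduces the bound on the fourth derivative from order $\eta^{-3}$ to order $\eta^{-4/3}$. This yields the count $O(\min\{\varepsilon^{-2},\eta^{-4/9}\varepsilon^{-4/3}\})$, together with approximate second-order stationarity when the second term is the smaller. By Theorem 4.1, no sharper analysis of the original AMQ iteration can give this bound.

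The proof of Theorem 3.1 uses the AMQ step only through the inequality $F(y^{(k)})\le F(x^{(k)})$, so that step may be skipped or replaced by any other descent step. The absolute constants are large and have not been optimized, and we make no claim about practical running times. Whether the exponent $4/9$ is optimal among methods with tractable subproblems remains open.

## References

1. A. Beck, R. Sharon, A nonsmooth, nonconvex optimization approach over sphere constraints for variants of regularized CCA and SVD, *J. Ind. Manag. Optim.*, **22** (2026), 2301–2318.
2. A. Beck, I. Rosset, A dynamic smoothing technique for a class of nonsmooth optimization problems on manifolds, *SIAM J. Optim.*, **33** (2023), 1473–1493.
3. S. Chen, S. Ma, A. M.-C. So, T. Zhang, Proximal gradient method for nonsmooth optimization over the Stiefel manifold, *SIAM J. Optim.*, **30** (2020), 210–239.
4. W. Si, Z. Deng, W. Huang, A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity, arXiv:2612.03301 (2026).
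5. J. Zhang, S. Zhang, A cubic regularized Newton's method over Riemannian manifolds, arXiv:1805.05565 (2018).
6. E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, Ph. L. Toint, Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models, *Math. Program.*, **163** (2017), 359–368.
7. O. Hinder, Cutting plane methods can be extended into nonconvex optimization, arXiv:1805.08370 (2018).
8. C. He, S. Zhang, Proximal point Newton methods for nonconvex optimization, arXiv:2610.36256 (2026).
9. A. Themelis, L. Stella, P. Patrinos, Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms, *SIAM J. Optim.*, **28** (2018), 2274–2303.
10. Y. Nesterov, A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.
11. S. Banach, Über homogene Polynome in $(L^2)$, *Studia Math.*, **7** (1938), 36–44.
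12. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions, arXiv:1705.02766 (2017).
13. Y. Ye, On the complexity of approximating a KKT point of quadratic programming, *Math. Program.*, **80** (1998), 195–211.
14. D. Bienstock, A note on polynomial solvability of the CDT problem, *SIAM J. Optim.*, **26** (2016), 488–498.
15. F. Jarre, On Nesterov's smooth Chebyshev–Rosenbrock function, *Optim. Methods Softw.*, **28** (2013).
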